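# Minimax Limits of Debiased Inference on Functionals of Sparse Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for a linear functional of an instrumental variable regression whose Riesz representer is $s$-sparse and whose structural function is $t$-sparse. The dictionaries are bounded and have between $p$ and $p^2$ elements. We assume sub-Gaussian tails, bounded coefficient norms, a well-identified representer, $s,t\le p^{1/3}$, $s\log p\le\sqrt n$ and $t\log p\log n\le n$. In the worst case over such dictionaries and functionals, the rate is
$$n^{-1/2}+\kappa_n^\alpha\,\kappa_n^\gamma\,\min\{1,\tau\kappa_n^\gamma\},\qquad \kappa_n^\alpha=s\sqrt{\log p/n},\qquad \kappa_n^\gamma=\sqrt{t\log p/n},$$
where $\tau$ measures ill-posedness. Two convex programs attain it, and $\kappa_n^\alpha$ is the minimax rate for the representer. In this model the representer rate of Bakhitov (2026) is therefore sharp, and the product rate condition of that paper can be relaxed by exactly the last factor. Our identification condition replaces that paper's restricted eigenvalue condition, which we show cannot hold as $p\to\infty$.

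## 1. Introduction

Many parameters in applied work, such as policy effects and average derivatives, are linear functionals of a structural function $\gamma_0$ that is identified through instruments. When $\gamma_0$ is learned with regularization, the plug-in estimator inherits a bias. The usual remedy adds a weighted average of residuals. The weight is the Riesz representer (RR) $\alpha_0$, which must be learned as well.

Bakhitov (2026) learns an $s$-sparse RR by penalized GMM and obtains a mean square rate of essentially $\kappa_n^\alpha=s\sqrt{\log p/n}$. This is $\sqrt s$ times the exogenous rate of Chernozhukov, Newey and Singh (2022). Root-$n$ inference follows if $\sqrt n\kappa_n^\alpha\kappa_n^\gamma\to0$, where $\kappa_n^\gamma$ is the rate for $\gamma_0$ in the projected norm. Both results are upper bounds. They leave open whether the factor $\sqrt s$ is a real cost of endogeneity, and whether the product condition is needed. The second question is pressing because, for an exogenous regression coefficient, one sufficiently sparse nuisance function makes the product condition unnecessary (Bradic, Chernozhukov, Newey and Zhu, 2019).

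We answer both questions in an exactly sparse model with bounded dictionaries, sub-Gaussian tails and the growth restrictions listed in the abstract. Our upper bounds hold for all dictionaries and functionals satisfying these assumptions. Our lower bounds apply to every estimator in one explicit design, in which the target is the effect of a binary treatment.

The factor $\sqrt s$ cannot be removed. For the functional, the minimax rate is $n^{-1/2}$ plus a product of **three** terms: the RR rate $\kappa_n^\alpha$, the sparse rate $\kappa_n^\gamma$, and the mean square rate $\min\{1,\tau\kappa_n^\gamma\}$ for $\gamma_0$. If mean square convergence may be arbitrarily slow, as in Bakhitov's theorem for linear functionals, the product condition is necessary up to replacing $o(1)$ by $O(1)$. With milder ill-posedness it can be relaxed by a power of $n$. A third-order obstruction remains even with strong instruments, so a very sparse RR does not by itself guarantee the root-$n$ rate. We also determine how both rates depend on the collinearity of the RR dictionary.

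Three lines of earlier work are closest to ours. The first concerns IV models with many endogenous regressors (Gautier and Tsybakov, 2018; Caner and Kock, 2018; Gold, Lederer and Tao, 2020; Breunig, Mammen and Simoni, 2020; Belloni, Hansen and Newey, 2022). These papers give sufficient conditions for inference. Our estimator is a variant of the Dantzig selector (Candès and Tao, 2007) and resembles that of Belloni, Hansen and Newey. Their main theorem assumes strong instruments and that both sparsities are $o(\sqrt n/\log p)$. Our analysis permits $t\gg\sqrt n$ and has a matching lower bound.

The second line gives minimax theory under exogeneity. See Cai and Guo (2017), Javanmard and Montanari (2018) and Bradic et al. (2019), and see Liu, Wang and Wang (2023) for related upper bounds on treatment effects. In the last three papers, the sparser nuisance function determines when the root-$n$ rate is attainable. Balakrishnan, Kennedy and Wasserman (2023) show that product rates are optimal when the nuisance functions have no known structure. Our bounds hold although both functions are known to be sparse.

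The third line studies functionals of nonparametric IV (NPIV) regressions. Breunig and Johannes (2016) and Breunig and Chen (2021) obtain minimax rates under smoothness conditions. Bennett et al. (2022) give sufficient conditions for inference when $\gamma_0$ is weakly identified. We know of no earlier lower bound of our triple product form, although third-order remainders are familiar as upper bounds (Robins et al., 2008). Our proof uses the chi-square mixture method (Ingster and Suslina, 2003). It also uses the difficulty of estimating the sum of a sparse vector (Collier, Comminges and Tsybakov, 2017; Cai and Guo, 2017).

Section 2 sets up the model and Section 3 describes the estimator. Section 4 treats the RR and Section 5 the functional. Section 6 concludes. The Appendix contains the proofs.

**Notation.** For a vector, $|x|_1$, $\|x\|$ and $\|x\|_\infty$ are the usual norms, and $\|x\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in absolute value. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a random variable, $\|\cdot\|$ is the $L_2$ norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms. Constants $C$ may change between appearances and depend only on the constants $K$ and $A$ below.

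## 2. Sparse estimation under endogeneity

### 2.1. The NPIV framework

We observe $n$ independent copies of $W=(Y,X,Z)$, where
$$Y=\gamma_0(X)+u,\qquad E[u\mid Z]=0. \tag{1}$$
Write $T\gamma=E[\gamma(X)\mid Z]$. The target is $\theta_0=E[m(W,\gamma_0)]$, with $m$ known and linear in $\gamma$. An RR is a function $\alpha_0$ satisfying
$$E[m(W,\gamma)]=E[\alpha_0(Z)\gamma(X)]\quad\text{for all }\gamma\in L_2(X). \tag{2}$$
It follows that $\theta_0=E[\alpha_0(Z)Y]$, whether or not $\gamma_0$ is unique.

The dictionary $b(Z)\in\mathbb R^p$ is used for $\alpha_0$, and $d(X)\in\mathbb R^q$ is used for $\gamma_0$. A third dictionary $c(Z)\in\mathbb R^q$ supplies instruments for learning $\gamma_0$. We call the known tuple $(m,b,c,d)$ the *design*, and set
$$M=E[m(W,d)],\qquad G=E[d(X)b(Z)'],\qquad H=E[c(Z)d(X)'].$$

### 2.2. The restricted eigenvalue condition

Assumption 5 of Bakhitov (2026), adapted from Caner and Kock (2018), requires
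$$\phi^2(s)=\inf\left\{\frac{\delta'G'\Omega G\delta}{q\|\delta_S\|^2}:\ \delta\ne0,\ |S|\le s,\ |\delta_{S^c}|_1\le3|\delta_S|_1\right\}$$
to stay away from zero, where $\Omega$ is the population weight matrix. The division by $q$ makes this impossible in high dimensions.

**Proposition 1.** *Suppose that every entry of $b$ and $d$ has second moment at most one, and that $\Omega$ is positive semidefinite with eigenvalues at most $K$. Then $\phi^2(s)\le C/\log p$ for all $p\ge2$, $q\ge1$ and $s\ge1$.*

Questions of optimality must therefore be posed under a weaker condition. Let $\mathcal C_k$ be the set of vectors $\delta$ such that $|\delta_{S^c}|_1\le3|\delta_S|_1$ for some $|S|\le k$. For a matrix $B$, define
$$\nu_k(B)=\inf_{0\ne\delta\in\mathcal C_k}\frac{\|B\delta\|_{(k)}}{\|\delta\|_{(k)}}.$$
This is a variant of the sensitivity constants of Gautier and Tsybakov (2018).

Since $\delta'G'\Omega G\delta/q\le K\|G\delta\|_\infty^2$, we have $\nu_s(G)\ge\phi(s)/\sqrt K$. A positive lower bound on $\nu_s(G)$ is thus implied by the original assumption. It also holds in any dimension when, for example, $G$ contains an identity block of size $p$.

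### 2.3. The model

Fix a constant $K\ge K_0$, where $K_0\ge5$ is a universal constant. Let $1\le\Lambda\le s$ and $1\le\tau\le\infty$. The design and the parameters $p,q,s,t,\Lambda,\tau$ may depend on $n$.

**Assumption 1.** *The entries of $b$, $c$, $d$ and $m(W,d)$ lie in $[-1,1]$, and $\|Y\|_{\psi_2}\le K$. For every $t$-sparse unit vector $v$, the variables $c'v$, $d'v$ and $m(W,d'v)$ have $\psi_2$ norm at most $K$. For every $s$-sparse unit vector $\delta$, $\|b'\delta\|_{\psi_2}\le K\sqrt\Lambda$.*

The number $\Lambda$ measures collinearity in $b$. When $\Lambda=s$, the last requirement follows from boundedness. This is the case that corresponds to the statement of Bakhitov's Theorem 1. When $\Lambda$ is bounded, so are the $s$-sparse eigenvalues of $E[bb']$.

**Assumption 2.** *Equation (2) holds with $\alpha_0=b'\rho_0$, where $\rho_0$ is $s$-sparse and $|\rho_0|_1\le K$. Moreover, $\nu_s(G)\ge1/K$.*

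The difference of two $s$-sparse vectors lies in $\mathcal C_s$, so $\rho_0$ is unique. Other representers, not of this form, may exist.

**Assumption 3.** *Equation (1) holds with $\gamma_0=d'\beta_0$, where $\beta_0$ is $t$-sparse and $\|\beta_0\|\le1$. Moreover, $\nu_t(H)\ge1/(K\tau)$.*

Assumptions 1 and 3 give $\|d'v\|\le C\tau\|T(d'v)\|$ on $\mathcal C_t$. Hence $\tau$ bounds a sparse version of the usual measure of ill-posedness. Strong instruments correspond to $\tau=1$, while $\tau=\infty$ leaves ill-posedness unrestricted.

**Assumption 4.** *As $n\to\infty$, $p\to\infty$ and*
$$2p\le q\le p^2,\qquad 2\le s,t\le p^{1/3},\qquad s\log p\le\sqrt n,\qquad t\log p\log n\le n.$$

Let $\mathcal P_n$ be the set of distributions satisfying Assumptions 1–3 for a given design. Put $\varepsilon_n=\sqrt{\log p/n}$ and
$$\kappa_n^\alpha=\sqrt{\Lambda s}\,\varepsilon_n,\qquad \kappa_n^\gamma=\sqrt t\,\varepsilon_n,\qquad \bar\kappa_n=\min\{1,\tau\kappa_n^\gamma\}.$$
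Under Assumption 4, both $\kappa_n^\alpha$ and $\kappa_n^\gamma$ tend to zero. All $O_p$ and $o_p$ statements are uniform over designs and over $\mathcal P_n$.

## 3. Learning the functional

### 3.1. The debiased estimator

Split the sample into folds $I_1$ and $I_2$ whose sizes differ by at most one. Let $\hat E_\ell$ denote the average over observations outside $I_\ell$, and define $\hat M_\ell,\hat G_\ell,\hat H_\ell$ accordingly. Take $\lambda_n=A\varepsilon_n$, where the constant $A$ is sufficiently large given $K$. Compute
$$\hat\rho_\ell\in\arg\min\{|\rho|_1:\ \|\hat M_\ell-\hat G_\ell\rho\|_\infty\le\lambda_n\}, \tag{3}$$
$$\hat\beta_\ell\in\arg\min\left\{|\beta|_1:\ \|\beta\|\le1,\ \big\|\hat E_\ell[(b',c')'(Y-d'\beta)]\big\|_\infty\le\lambda_n\right\}. \tag{4}$$
An infeasible program returns zero. Both programs are convex, and neither uses $s$, $t$, $\Lambda$ or $\tau$.

With $\hat\alpha_\ell=b'\hat\rho_\ell$ and $\hat\gamma_\ell=d'\hat\beta_\ell$, the orthogonal moment of Ichimura and Newey (2022) gives
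$$\hat\theta=\frac1n\sum_{\ell=1}^2\sum_{i\in I_\ell}\{m(W_i,\hat\gamma_\ell)+\hat\alpha_\ell(Z_i)[Y_i-\hat\gamma_\ell(X_i)]\}.$$
Let $\hat\Sigma$ be the sample variance of these $n$ summands.

### 3.2. Informal preview of the results

Write $\delta=\hat\rho_\ell-\rho_0$ and $v=\hat\beta_\ell-\beta_0$. Up to sign, the conditional bias in fold $\ell$ is
$$v'G\delta=v'\hat G_\ell\delta-v'(\hat G_\ell-G)\delta. \tag{5}$$
Applying Cauchy–Schwarz to the left side leads to the product condition. Program (4), however, makes the residual nearly orthogonal to $b$ in the training sample. The first term on the right is then of order $s\varepsilon_n^2\le n^{-1/2}$. The second term multiplies three errors: those in $\beta_0$, $G$ and $\rho_0$.

The lower bound shows that a term of this size is unavoidable. We let the elements of $b$ share a common instrument. Its coefficient in $\alpha_0$ is then proportional to the sum of a sparse vector, and can be of order $\kappa_n^\alpha$ with an undetectable sign. We give this instrument a correlation of order $\kappa_n^\gamma$ with a hidden sparse combination of regressors. Finally, that combination enters $\gamma_0$ with size $\bar\kappa_n$. The sample cannot detect any of these three links, and their product moves $\theta_0$.

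## 4. Properties of Riesz representer estimators

**Theorem 1.** *Suppose Assumption 4 holds.*

*(i) For every design, $\|\hat\alpha_\ell-\alpha_0\|=O_p(\kappa_n^\alpha)$ over $\mathcal P_n$.*

*(ii) There is a design such that, for all large $n$,*
$$\inf_{\tilde\alpha}\sup_{P\in\mathcal P_n}P\big(\|\tilde\alpha-\alpha_0\|\ge\kappa_n^\alpha/C\big)\ge\frac13,$$
*where the infimum is over all estimators.*

For $\Lambda=s$ the rate is $s\sqrt{\log p/n}$. This agrees with Bakhitov's rate apart from the arbitrarily slowly growing factor in that paper's penalty.

Suppose instead that $X=Z$ and that $d$ contains $b$. Then $\|b'\delta\|^2\le|\delta|_1\|G\delta\|_\infty$, and the proof of Lemma A.3 gives the rate $\sqrt s\,\varepsilon_n$ for every $\Lambda$. Relative to this exogenous rate, the worst-case cost of endogeneity is exactly $\sqrt\Lambda$.

## 5. Inference for linear functionals

Our main result concerns the rate
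$$r_n=n^{-1/2}+\kappa_n^\alpha\kappa_n^\gamma\bar\kappa_n=n^{-1/2}+\min\left\{\frac{\sqrt{\Lambda st}\,\log p}{n},\ \tau t\sqrt{\Lambda s}\left(\frac{\log p}{n}\right)^{3/2}\right\}.$$

**Theorem 2.** *Suppose Assumption 4 holds.*

*(i) For every design, $\hat\theta-\theta_0=O_p(r_n)$ over $\mathcal P_n$.*

*(ii) For the design of Theorem 1(ii) and all large $n$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P_n}P\big(|\tilde\theta-\theta_0|\ge r_n/C\big)\ge\frac13.$$

*The lower bounds in both theorems remain valid on the subset of $\mathcal P_n$ where $T$ is injective on $L_2(X)$ and the smallest eigenvalue of $G'G$ is at least $1/25$.*

The difficulty therefore persists under completeness. It also persists if the restricted eigenvalue bound is repaired by dropping the division by $q$. When $\tau=1$, the least favorable distributions describe a linear IV model with one binary endogenous treatment, two binary excluded instruments and many exogenous controls.

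**Example 1.** Let $p=n^3$, $\Lambda=s\asymp n^{0.4}$ and $\tau=n^x$ with $x\ge0$, and ignore logarithms. The product condition requires $t\ll n^{0.2}$. By Theorem 2, the actual boundary for root-$n$ estimation is $t\asymp n^{\max\{0.2,\,0.6-x\}}$.

Inside the boundary, the usual confidence intervals are valid. Let $\psi_0(W)=m(W,\gamma_0)-\theta_0+\alpha_0(Z)u$.

**Corollary 1.** *Suppose Assumptions 1–4 hold and $E[\psi_0^2]$ is bounded away from zero. If $s\log p=o(\sqrt n)$, $\bar\kappa_n\to0$ and $\sqrt n\,\kappa_n^\alpha\kappa_n^\gamma\bar\kappa_n\to0$, then*
$$\sqrt n(\hat\theta-\theta_0)/\hat\Sigma^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

Bakhitov's Assumptions 7–9 impose a rate only in the projected norm. The next result shows that, at this level of generality, the product $\sqrt n\,\kappa_n^\alpha\kappa_n^\gamma$ cannot be allowed to diverge.

**Corollary 2.** *Suppose Assumption 4 holds and $\sqrt n\,\kappa_n^\alpha\kappa_n^\gamma\to\infty$. There are a design, a sequence $\tau$ and subsets of $\mathcal P_n$ on which no estimator is uniformly root-$n$ consistent, although the following hold uniformly on them:*

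*(i) $T$ is injective, and $\alpha_0$ and $E[u^2\mid Z]$ are bounded.*

*(ii) A known function $\tilde\gamma$ satisfies $\|T(\tilde\gamma-\gamma_0)\|\le C\kappa_n^\gamma$, $\|\tilde\gamma-\gamma_0\|\to0$ and $\|m(W,\tilde\gamma-\gamma_0)\|\to0$.*

## 6. Conclusion

Under Assumptions 1–4, the worst-case error for a linear functional is $n^{-1/2}$ plus a triple product. The formula reduces to the usual product rate when ill-posedness is unrestricted, and it leaves a third-order term when instruments are strong.

The results have several limits. The lower bounds pass to any larger, approximately sparse class, but we prove the upper bounds only under exact sparsity, and for (3)–(4) rather than for penalized GMM. The least favorable design is overidentified. Its matrix $E[bb']$ has $s$-sparse eigenvalues of order at most $\Lambda$, but its largest eigenvalue diverges. Faster rates may be possible if the whole spectrum is bounded. We do not treat nonlinear functionals.

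## Appendix A. Proofs of results

### A.1. Proof of Proposition 1

Let $B=(\Omega/q)^{1/2}$, and let $e_k$ be the $k$th coordinate vector. For $k\ne l$, the choice $\delta=e_k-e_l$ and $S=\{k\}$ is admissible in the definition of $\phi(s)$. Hence the $p$ vectors $BGe_k$ are at mutual distance at least $\phi(s)$.

Let $\zeta\sim\mathcal N(0,I_q)$. Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) gives
$$\phi(s)\sqrt{\log p}\le C\,E_\zeta\max_k\zeta'BGe_k.$$
For fixed $\zeta$ and every $k$, Cauchy–Schwarz gives $\zeta'BGe_k=E[(\zeta'Bd)b_k]\le\|\zeta'Bd\|$. Finally, $E_\zeta\|\zeta'Bd\|^2=E[d'\Omega d]/q\le K$. ∎

### A.2. Properties of the estimator

We fix a fold and drop its index. Assumptions 1–4 are in force.

**Lemma A.1.** *Every $x\in\mathcal C_k$ satisfies $|x|_1\le4\sqrt k\|x\|_{(k)}$, and is a sum of $k$-sparse vectors whose Euclidean norms add up to at most $5\|x\|_{(k)}$.*

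*Proof.* The first claim follows from $|x|_1\le4|x_S|_1$. For the second, sort the entries by decreasing magnitude and cut them into blocks $x^1,x^2,\dots$ of size $k$. Then $\|x^1\|=\|x\|_{(k)}$ and $\|x^{j+1}\|\le|x^j|_1/\sqrt k$. Summing over $j$ completes the proof. ∎

**Lemma A.2.** *With probability tending to one uniformly, the following hold for all $t$-sparse unit vectors $v,w$ and all $s$-sparse unit vectors $\delta$:*

*(a) $\|\hat M-M\|_\infty+\|\hat G-G\|_\infty+\|\hat E[bu]\|_\infty+\|\hat E[cu]\|_\infty\le C\varepsilon_n$.*

*(b) $|w'(\hat H-H)v|\le C\sqrt t\,\varepsilon_n$.*

*(c) $|v'(\hat G-G)\delta|\le C(\sqrt s+\sqrt{\Lambda t})\varepsilon_n$.*

*Here $C$ depends only on $K$.*

*Proof.* Consider random vectors $B_1,B_2$ of dimension at most $q$. Suppose $\|B_i'x_i\|_{\psi_2}\le K_i$ for all $k_i$-sparse unit vectors $x_i$, and suppose $(k_1+k_2)\log p\le2n$.

The product $(B_1'x_1)(B_2'x_2)$ has $\psi_1$ norm at most $K_1K_2$. On each pair of supports, the supremum of a bilinear form over unit vectors is at most twice its maximum over $1/4$-nets. These nets contain at most $(9q)^{k_1+k_2}$ pairs in total. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound give
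$$\sup_{x_1,x_2}\big|(\hat E-E)[(B_1'x_1)(B_2'x_2)]\big|\le CK_1K_2\sqrt{k_1+k_2}\,\varepsilon_n$$
with probability at least $1-p^{-1}$.

Taking $k_1=k_2=1$ proves (a), since $\|u\|_{\psi_2}\le2K$ and $E[u\mid Z]=0$. Taking $k_1=k_2=t$ proves (b). Taking $(k_1,k_2)=(t,s)$ proves (c) when $s\le t$.

Now let $t<s$. We use the following consequence of Adamczak (2008, Theorem 4). Let $\Xi=\sup_f|\hat Ef|$ over a countable class of centered functions with variances at most $\sigma_*^2$, and let $B_*=\|\max_i\sup_f|f(W_i)|\|_{\psi_1}$. Then, with probability at least $1-4e^{-x}$,
$$\Xi\le2E\Xi+C\sigma_*\sqrt{x/n}+CB_*x/n.$$

Fix $v$. Apply this inequality to the centered products $(d'v)(b'\delta)$, with $\delta$ in a countable dense set of $s$-sparse unit vectors. Each $b_k\,d'v$ is sub-Gaussian, so
$$E\Xi\le\sqrt s\,E\|(\hat E-E)[b\,d'v]\|_\infty\le C\sqrt s\,\varepsilon_n.$$
Assumption 1 gives $\sigma_*\le C\sqrt\Lambda$. Since $|b'\delta|\le\sqrt s$, $|d'v|\le\sqrt t$ and $d'v$ is sub-Gaussian, we also have $B_*\le C\sqrt{s\min\{t,\log n\}}$.

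Take $x=Ct\log p$. A union bound over $1/2$-nets for $v$, which contain at most $(5q)^t$ points in total, bounds the supremum in (c) by
$$C\left(\sqrt s+\sqrt{\Lambda t}+\sqrt s\,t\varepsilon_n\sqrt{\min\{t,\log n\}}\right)\varepsilon_n.$$
If $n\le p^2$, then $t\varepsilon_n\sqrt{\log n}\le\sqrt2\,s\log p/\sqrt n\le\sqrt2$. If $n>p^2$, then $t^{3/2}\varepsilon_n\le\sqrt{\log p/p}\le1$. Thus (c) holds in both cases. ∎

**Lemma A.3.** *Let $\delta=\hat\rho-\rho_0$ and $v=\hat\beta-\beta_0$. On the event of Lemma A.2, $|\hat\alpha|\le K$ and*
$$\|b'\delta\|_{\psi_2}\le C\kappa_n^\alpha,\qquad \|d'v\|+\|m(W,d'v)\|\le C\bar\kappa_n,\qquad |v'G\delta|\le C(s\varepsilon_n^2+\kappa_n^\alpha\kappa_n^\gamma\bar\kappa_n).$$

*Proof.* Equation (2) gives $M=G\rho_0$. By Lemma A.2(a), both $\rho_0$ and $\beta_0$ are feasible when $A$ is large enough. Hence $|\hat\rho|_1\le|\rho_0|_1\le K$ and $|\hat\beta|_1\le|\beta_0|_1$. This implies $|\hat\alpha|\le K$, $\delta\in\mathcal C_s$ and $v\in\mathcal C_t$. Subtracting the constraints gives
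$$\max\{\|\hat G\delta\|_\infty,\ \|\hat G'v\|_\infty,\ \|\hat Hv\|_\infty\}\le2\lambda_n. \tag{6}$$

First, $\|G\delta\|_\infty\le2\lambda_n+2K\|\hat G-G\|_\infty\le C\varepsilon_n$. Assumption 2 then gives $\|\delta\|_{(s)}\le C\sqrt s\,\varepsilon_n$. By Lemma A.1, $|\delta|_1\le Cs\varepsilon_n$ and $\|b'\delta\|_{\psi_2}\le C\kappa_n^\alpha$.

Next, $\|v\|_{(t)}\le\|v\|\le2$. Assumption 3, (6), and Lemmas A.1 and A.2(b) give
$$\frac{\|v\|_{(t)}}{K\tau}\le\|Hv\|_{(t)}\le2\sqrt t\,\lambda_n+C\sqrt t\,\varepsilon_n\|v\|_{(t)}\le C\kappa_n^\gamma.$$
Therefore $\|v\|_{(t)}\le C\bar\kappa_n$. The second bound follows from Lemma A.1 and Assumption 1.

Finally, combine (5) and (6) with Lemmas A.1 and A.2(c):
$$|v'G\delta|\le2\lambda_n|\delta|_1+C\|v\|_{(t)}\|\delta\|_{(s)}(\sqrt s+\sqrt{\Lambda t})\varepsilon_n\le C(s+\bar\kappa_n\sqrt{\Lambda st})\varepsilon_n^2.\qquad∎$$

### A.3. The least favorable distributions

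We first show that coordinates with small individual influence can be hidden among many others.

**Lemma A.4.** *Under a law $Q$, let $\xi$ and $\omega_{ij}$, for $i\le k$ and $j\le N$, be independent, with the law of $\omega_{ij}$ not depending on $j$. For $\mathbf j\in\{1,\dots,N\}^k$, let $P_{\mathbf j}$ have $Q$-density*
$$F_{\mathbf j}=F(\xi,\omega_{1j_1},\dots,\omega_{kj_k})\ge1/4.$$
*Suppose that replacing any one of the last $k$ arguments by an independent copy changes $F$ by at most $L$ in root mean square, conditionally on $\xi$. Let $P_0$ have density $F_0=E_Q[F_{\mathbf j}\mid\xi]$. Then*
$$1+\chi^2\Big(N^{-k}\sum_{\mathbf j}P_{\mathbf j}^n,\ P_0^n\Big)\le\exp\big(ke^{2nL^2}/N\big).$$

*Proof.* Suppose $\mathbf j$ and $\mathbf l$ agree in exactly $r$ positions. Given $\xi$ and the $r$ shared variables, $F_{\mathbf j}$ and $F_{\mathbf l}$ are independent and have the same conditional mean $F_*$.

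The Efron–Stein inequality bounds a variance by half the sum of the mean square changes under resampling (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). By Jensen's inequality, each such change for $F_*$ is at most $L^2$. Therefore
$$E_Q[F_{\mathbf j}F_{\mathbf l}\mid\xi]=F_0^2+\operatorname{Var}_Q(F_*\mid\xi)\le F_0^2+rL^2/2.$$
Since $F_0\ge1/4$, it follows that $E_Q[F_{\mathbf j}F_{\mathbf l}/F_0]\le1+2rL^2$.

The left side of the claim is the average of the $n$th power of this expectation over independent uniform $\mathbf j$ and $\mathbf l$. Under that average, $r$ is binomial with parameters $k$ and $1/N$. The average is thus at most $Ee^{2nrL^2}\le(1+e^{2nL^2}/N)^k$. ∎

We now build the distributions, taking $n$ large throughout. Replacing $\tau$ by $\min\{\tau,1/\kappa_n^\gamma\}$ shrinks the model and leaves $r_n$ unchanged. We may therefore assume
$$1\le\tau\le1/\kappa_n^\gamma,\qquad\bar\kappa_n=\tau\kappa_n^\gamma.$$

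**The design.** Under a reference law $Q$, let $Y^*,D,Z_1,Z_2,V_1,\dots,V_{p-1}$ be independent fair signs. Independently of these, let $(U_j,\tilde U_j)$, $j\le q-p$, be independent pairs of fair signs with $E_Q[U_j\tilde U_j]=1/\tau$. Set
$$X=(D,V,U),\qquad Z=(Z_1,Z_2,V,\tilde U),\qquad d=X,\qquad c=(Z_1,V,\tilde U).$$
The RR dictionary and the functional are
$$b_0=Z_1,\qquad b_k=\tfrac12\big(V_k+\sqrt{\Lambda/s}\,Z_2\big)\quad(1\le k<p),$$
$$m(W,\gamma)=\tfrac12[\gamma(1,V,U)-\gamma(-1,V,U)].$$

**The hidden parameters.** Let $N=\lfloor p^{2/3}\rfloor$. Fix $s-1$ disjoint groups of $N$ coordinates of $V$, and $t-1$ disjoint groups of $N$ coordinates of $U$. Assumption 4 leaves room for both. Let $S$ contain one index from each group of $V$, let $R$ contain one index from each group of $U$, and let $\sigma\in\{-1,1\}$.

With $a=\varepsilon_n/32$, define
$$f=a\sum_{k\in S}V_k,\qquad h=a\sum_{j\in R}U_j,\qquad \tilde h=a\sum_{j\in R}\tilde U_j,\qquad \varrho=a(s-1)\sqrt{\Lambda/s}.$$
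Since $s\varepsilon_n\le1$, we have $|f|\le as\le1/32$ and $\kappa_n^\alpha/64\le\varrho\le1/32$.

Let $\bar h$ be $h$ clipped to $[-1,1]$. Put $J=E_Q[h\bar h\mid\tilde U]\ge0$ and $\bar J=E_QJ$. The inequalities $h^2-h^4\le h\bar h\le h^2$ and $E_Qh^4\le3(E_Qh^2)^2$ give
$$a^2t/4\le\bar J\le a^2t. \tag{7}$$

**Regressors and instruments.** Let $(X,Z)$ have $Q$-density
$$g=1+Z_1(D/4-\sigma f)+(Z_2-\sigma\varrho Z_1)\bar h/8.$$
It takes values in $[1/2,3/2]$. Its average over $Z_1,Z_2$ is one, so $(D,V,U,\tilde U)$ has the same law as under $Q$. Write $g_Z=E_Q[g\mid Z]$.

**The outcome.** Define
$$\gamma_0=\theta_\sigma D+\tau h/2,\qquad \theta_\sigma=\sigma\left(\frac{\tau\varrho\bar J}{4}+\frac1{32\sqrt n}\right).$$
By (7),
$$r_n/C\le|\theta_\sigma|\le\kappa_n^\gamma/16. \tag{8}$$
Using $E_Q[h\mid\tilde U]=\tilde h/\tau$, we obtain
$$\eta:=E_Q[\gamma_0g\mid Z]=\frac{\theta_\sigma}4Z_1+\frac{\tilde h}2(1-\sigma Z_1f)+\frac{\tau J}{16}(Z_2-\sigma\varrho Z_1). \tag{9}$$

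Let $\bar\eta$ be $\eta$ clipped to $[-1/4,1/4]$. Give $(Y^*,X,Z)$ the $Q$-density
$$F=g+Y^*\bar\eta\in[1/4,7/4],$$
and set $Y=Y^*+(\eta-\bar\eta)/g_Z$. Call the resulting law of $(Y,X,Z)$ $P_{\sigma,S,R}$.

The clipping is rarely active. Since $\operatorname{Var}_Q(h\mid\tilde U)\le a^2t$,
$$\tau J\le\tau E_Q[|h|\mid\tilde U]\le|\tilde h|+\tau a\sqrt t\le|\tilde h|+1/32.$$
Substituting in (9) gives $|\eta|\le|\tilde h|+1/32$. Hoeffding's inequality and the bound $a^2t\le1/(1024\log n)$ then yield
$$|\eta-\bar\eta|\le|\tilde h|\,1\{|\tilde h|>1/8\},\qquad Q(|\tilde h|>1/8)\le2n^{-8}. \tag{10}$$

**Lemma A.5.** *Each $P_{\sigma,S,R}$ belongs to $\mathcal P_n$, with*
$$\theta_0=\theta_\sigma,\qquad\alpha_0=4(Z_1+\sigma f+\sigma\varrho Z_2).$$
*Moreover, $T$ is injective and the smallest eigenvalue of $G'G$ is at least $1/25$.*

*Proof. Structural equation.* By construction, $E[Y\mid Z]=\eta/g_Z=E[\gamma_0\mid Z]$. The vector $\beta_0$ is $t$-sparse, and
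$$\|\gamma_0\|=\|\beta_0\|\le|\theta_\sigma|+\tau a\sqrt t/2\le\bar\kappa_n\le1. \tag{11}$$
Also, $m(W,\gamma_0)=\theta_\sigma$.

*Representer.* The form of $g$ gives
$$E[Z_1\mid X]=D/4-\sigma f-\sigma\varrho\bar h/8,\qquad E[Z_2\mid X]=\bar h/8.$$
Hence $E[\alpha_0\mid X]=D$. Since $D$ is a fair sign independent of $(V,U)$, we have $E[m(W,\gamma)]=E[D\gamma(X)]$, which proves (2). Furthermore, $\alpha_0=4b_0+8\sigma a\sum_{k\in S}b_k$. Thus $\rho_0$ is $s$-sparse and $|\rho_0|_1\le5$.

*Tails.* Under $Q$, the variables $c'v$, $d'v$ and $b'\delta$ are linear combinations of independent signs. The coefficient norm is $\|v\|$ for the first two. For the third it is at most $\sqrt{1+\Lambda/4}\,\|\delta\|$ when $\delta$ is $s$-sparse. Since $g\le2$, passing from $Q$ to $P_{\sigma,S,R}$ increases their $\psi_2$ norms by at most a factor $\sqrt2$. In addition, $m(W,d'v)=v_D$, and $|Y|\le1+2|\tilde h|$ by (10). Assumption 1 therefore holds for a universal $K_0$.

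*The matrix $G$.* The entries of $G\delta$ corresponding to $D$ and $V_k$ are
$$\delta_0/4\qquad\text{and}\qquad\delta_k/2-\sigma a\delta_0\,1\{k\in S\}.$$
Consequently, for every $\delta$ and every $1\le r\le p$,
$$\|G\delta\|_{(r)}\ge(1/4-a\sqrt s)\|\delta\|_{(r)}\ge\|\delta\|_{(r)}/5.$$
The case $r=s$ completes Assumption 2, and the case $r=p$ gives the eigenvalue bound.

*The matrix $H$.* Write $v=(v_D,v_V,v_U)$. Then
$$Hv=\big(v_D/4+l(v),\ v_V,\ v_U/\tau\big),\qquad l(v)=-\sigma E_Q[(f+\varrho\bar h/8)\,d'v].$$
The function $\bar h$ is centered, is bounded by one, and depends on only $t-1$ coordinates. Hence $|l(v)|\le(as+\varrho/8)\|v\|_{(t)}\le\|v\|_{(t)}/20$. Since $\tau\ge1$,
$$\tau\|Hv\|_{(t)}\ge\big\|(v_D/4+l(v),\,v_V,\,v_U)\big\|_{(t)}\ge\|v\|_{(t)}/5.$$
This completes Assumption 3.

*Completeness.* Any function of $X$ can be written as $\varphi=\varphi_0(V,U)+D\varphi_1(V,U)$. On functions of $(V,U)$, the operator $E_Q[\,\cdot\mid V,\tilde U]$ is injective, because it sends $\prod_{j\in I}U_j$ to $\tau^{-|I|}\prod_{j\in I}\tilde U_j$ for every index set $I$.

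Suppose $T\varphi=0$, that is, $E_Q[\varphi g\mid Z]=0$. Averaging over $Z_1,Z_2$ gives $E_Q[\varphi_0\mid V,\tilde U]=0$, so $\varphi_0=0$. The equation then reduces to $Z_1E_Q[\varphi_1\mid V,\tilde U]/4=0$, so $\varphi_1=0$. ∎

**Lemma A.6.** *Let $\Pi_\sigma$ be the uniform mixture of $P_{\sigma,S,R}^n$ over $(S,R)$. For large $n$, the total variation distance between $\Pi_1$ and $\Pi_{-1}$ is at most $1/3$.*

*Proof.* By (10), $Y_i=Y_i^*$ for all $i\le n$ with probability at least $1-2n^{-7}$. It therefore suffices to compare the two mixtures built from the density $F$.

Apply Lemma A.4 with $\xi=(Y^*,D,Z_1,Z_2)$. The variables $\omega_{ij}$ are the grouped coordinates $V_k$ and the grouped pairs $(U_j,\tilde U_j)$. Coordinates outside the groups are independent of the rest and play no role.

Resampling one $V_k$ changes $F$ by at most $2a+a|\tilde h|$. This has root mean square at most $3a$.

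Resampling one pair $(U_j,\tilde U_j)$ changes $\bar h$ and $\tilde h$ by at most $2a$ each. It changes $J$ by at most $4a/\tau$. Indeed, $h\bar h$ is a 2-Lipschitz function of $h$, and flipping $\tilde U_j$ changes $Q(U_j=1\mid\tilde U_j)$ by $1/\tau$. So $g$ changes by at most $a/2$ and, by (9), $\bar\eta$ changes by at most $2a$.

We may thus take $L=3a$. The exponent in Lemma A.4 is at most
$$2p^{1/3}p^{18/1024}/N\to0.$$
For each $\sigma$, the mixture is therefore within $o(1)$ in total variation of the $n$-fold product of
$$F_0^\sigma=1+Z_1D/4+Y^*E_Q[\bar\eta\mid Z_1,Z_2].$$

By (9) and the definition of $\theta_\sigma$, the terms containing $\varrho$ cancel on average:
$$E_Q[\eta\mid Z_1,Z_2]=\frac{\sigma Z_1}{128\sqrt n}+\frac{\tau\bar J}{16}Z_2.$$
By (10) and Cauchy–Schwarz, replacing $\eta$ with $\bar\eta$ alters this expectation by at most $n^{-4}$. Hence $|F_0^1-F_0^{-1}|\le1/(32\sqrt n)$ for large $n$.

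Both densities are at least $1/4$, so their chi-square divergence is at most $1/(256n)$. Their $n$-fold products are then within $\frac12(e^{1/256}-1)^{1/2}<1/16$ in total variation. The triangle inequality finishes the proof. ∎

Lemma A.6 implies that any rule for guessing $\sigma$ errs with probability at least $1/3$ under some $P_{\sigma,S,R}$.

### A.4. Proof of Theorem 1

Part (i) is contained in Lemma A.3.

For part (ii), given an estimator $\tilde\alpha$, guess $\sigma$ by the sign of $E_Q[\tilde\alpha(Z)Z_2]$. Lemma A.5 gives $E_Q[\alpha_0Z_2]=4\sigma\varrho$. Since $g_Z\ge1/2$, a wrong guess implies
$$\sqrt2\,\|\tilde\alpha-\alpha_0\|\ge\big|E_Q[(\tilde\alpha-\alpha_0)Z_2]\big|\ge4\varrho\ge\kappa_n^\alpha/16.$$
By Lemma A.6, this event has probability at least $1/3$ under some $P_{\sigma,S,R}$. ∎

### A.5. Proof of Theorem 2

In fold $\ell$, the summand of $\hat\theta$ equals $\theta_0+\psi_0+\Delta$, where
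$$\Delta=m(W,d'v)-\hat\alpha\,d'v+(b'\delta)u.$$
Condition on the other fold. By (1) and (2), $\Delta$ has mean $-v'G\delta$. On the event of Lemma A.2, Lemma A.3 gives $\|\Delta\|\le C(\bar\kappa_n+\kappa_n^\alpha)$. Chebyshev's inequality now yields
$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_0(W_i)+O_p\left(\frac{\bar\kappa_n+\kappa_n^\alpha}{\sqrt n}+s\varepsilon_n^2+\kappa_n^\alpha\kappa_n^\gamma\bar\kappa_n\right). \tag{12}$$
Here $E\psi_0=0$, $\|\psi_0\|_{\psi_2}\le C$ and $s\varepsilon_n^2\le n^{-1/2}$. This proves (i).

For (ii), guess $\sigma$ by the sign of $\tilde\theta$. By (8), a wrong guess implies $|\tilde\theta-\theta_0|\ge|\theta_\sigma|\ge r_n/C$. Lemma A.6 gives the probability bound, and Lemma A.5 gives the last assertion of the theorem. ∎

### A.6. Proofs of Corollaries 1 and 2

Under the conditions of Corollary 1, the remainder in (12) is $o_p(n^{-1/2})$. Lyapunov's theorem applies to the leading term because $\|\psi_0\|_{\psi_2}\le C$. Since $\|\Delta\|=o_p(1)$, the conditional Markov inequality shows that the sample mean of $\Delta^2$ is $o_p(1)$. Together with the bounded fourth moment of $\psi_0$, this gives $\hat\Sigma-E\psi_0^2=o_p(1)$. Corollary 1 follows from Slutsky's lemma.

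For Corollary 2, choose $\tau$ so that
$$\tau\kappa_n^\gamma=\max\big\{\kappa_n^\gamma,\ (\sqrt n\,\kappa_n^\alpha\kappa_n^\gamma)^{-1/2}\big\}.$$
Then $\bar\kappa_n\to0$ and $\sqrt n\,r_n\to\infty$. The proof of Theorem 2(ii) rules out uniform root-$n$ consistency on the family $\{P_{\sigma,S,R}\}$.

On this family, $T$ is injective and $|\alpha_0|\le5$. The error $u$ differs from $Y^*-\theta_\sigma D-(\tau h-\tilde h)/2$ by a function of $Z$. Under $Q$, the latter variable has conditional second moment at most $2$ given $Z$. The conditional density $F/g_Z$ is at most $4$, so $E[u^2\mid Z]=\operatorname{Var}(u\mid Z)\le8$. This proves (i).

For (ii), take $\tilde\gamma=0$. By (8) and (11), both $\|m(W,\gamma_0)\|$ and $\|\gamma_0\|$ tend to zero. Also,
$$\tau J\le\tau E_Q[h^2\mid\tilde U]\le\tilde h^2+\kappa_n^\gamma.$$
Substituting in (9) gives $\|T\gamma_0\|^2=E_Q[\eta^2/g_Z]\le C(\kappa_n^\gamma)^2$. ∎
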